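# Minimax Logarithmic Regret of Predictors with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the prediction of individual sequences under logarithmic loss when the reference predictors depend on the past. First, suppose that their conditional densities are positive, that their memory is uniformly summable, and that their log-densities have sup-norm entropy $O(\alpha^{-p})$ with $0<p<2$. We show that the minimax regret then equals a Gaussian functional of local Hellinger distances, up to $o(n^{p/(2+p)})$. This identifies the leading constant whenever the regret has order $n^{p/(2+p)}$, and it fails at $p=2$. Second, for every class of order-$k$ Markov kernels with densities at most $B$, we bound the regret by that of a memoryless class, up to constants depending on $k$ and $B$. This bound needs no positivity, mixing or entropy condition. We obtain exact first-order asymptotics for context-tree and monotone predictors bounded away from zero. We also find the true rate for Lipschitz–Markov predictors, which exceeds a published upper bound.

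**Keywords:** Universal prediction, Shtarkov integral, Wills functional, chains with infinite memory, metric entropy.

## 1. Introduction

A forecaster watches symbols $y_1,\dots,y_n$ from a set $\mathcal Y$ arrive in turn. Ahead of each symbol it announces a density $\hat p_t$, and it then pays $-\ln\hat p_t(y_t)$. Nothing is assumed about the origin of the symbols. The forecaster is compared with the best member of a class $\mathcal F$ of reference forecasters, called experts. The least excess loss that can be guaranteed is the minimax regret of $\mathcal F$.

For regular parametric classes, Rissanen [19] found the asymptotics of this quantity. For large classes the general results are coarser. Opper and Haussler [17] bounded the regret of memoryless classes by an entropy integral; see also [12]. Cesa-Bianchi and Lugosi [7], whose paper is our starting point, proved such a bound for experts that may use the whole past. Sequential covering numbers led to further bounds [18, 4, 24, 14]. In the polynomial regime these general bounds lose constant or logarithmic factors, or more.

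The closest work to ours is that of Mourtada [16]. He showed that for Gaussian location models the regret is a monotone function of the distances between experts, and related it to intrinsic volumes. The expected regret of a particular infinite-memory logistic model is studied in [1].

We ask what dependence on the past does to the regret. Is the regret still determined by distances between experts, constant included? Can it be much larger than in the corresponding problem without memory?

**Definitions.** Let $\mu$ be a $\sigma$-finite measure on $\mathcal Y$, and write $y^t=(y_1,\dots,y_t)$, which is empty for $t\le0$. An *expert* $f$ is a sequence of conditional densities $f_t(\cdot\mid y^{t-1})$. Its joint density is $f(y^n)$, and $\mathbf E_f$ is the corresponding expectation. It is *static* if its conditionals ignore the past. The *minimax regret* is
$$R_n(\mathcal F)=\inf_{\hat p}\sup_{y^n}\ln\frac{\sup_{f\in\mathcal F}f(y^n)}{\hat p(y^n)},$$
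where $\hat p$ ranges over all densities on $\mathcal Y^n$. For measurability, every class is assumed countable, or separable in the sup-norm of its log-densities.

We prove two general theorems. Theorem 4 answers the first question for classes with summable memory whose regret attains the order given by a sup-norm entropy exponent $p<2$. The experts need not be stationary or of finite order. Theorem 5 answers the second question for all Markov classes with densities bounded above. For these classes it removes the need for densities bounded away from zero, an issue raised in [7].

Section 2 collects facts about Shtarkov integrals. Section 3 states and proves the two theorems, and Section 4 applies them. Section 5 determines the regret of Lipschitz–Markov predictors and corrects the rate given in [7].

## 2. Shtarkov integrals, Gaussian regret

PROPOSITION 1. *(Shtarkov [21]) For every class, $R_n(\mathcal F)=\ln\int\sup_{\mathcal F}f(y^n)\,d\mu^n$.*

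Thus the regret is nonnegative, and it is the supremum of the regrets of finite subclasses. Also,
$$R_n(\mathcal F_1\cup\dots\cup\mathcal F_N)\le\ln N+\max_iR_n(\mathcal F_i).\tag{1}$$

PROPOSITION 2. *For a class of i.i.d. experts, $R_m$ is nondecreasing and $R_m/m$ is nonincreasing in $m$.*

*Proof.* For the first claim, move the last integral inside the supremum. For the second, note that
$$\sup_f\prod_{j\le m}f(y_j)\le\prod_{i\le m}\Big(\sup_f\prod_{j\ne i}f(y_j)\Big)^{1/(m-1)}.$$
By the Loomis–Whitney inequality for product measures [10], the right side has integral at most $e^{mR_{m-1}/(m-1)}$. □

Let $\rho$ be a Hilbertian pseudometric on a finite set $T$, so that $\rho(f,f')=\|\theta_f-\theta_{f'}\|$ for some points $\theta_f\in\mathbb R^N$. The *Gaussian regret* $\Gamma(T,\rho)$ is the minimax regret of the laws $\mathcal N(\theta_f,I)$ for one observation. It is unchanged by isometries and by extra coordinates, so it depends only on $\rho$. Equivalently,
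$$\Gamma(T,\rho)=\ln\mathbf E\max_{f\in T}\exp\big(X_f-\tfrac12\mathbf EX_f^2\big)$$
for any centered Gaussian vector with $\mathbf E(X_f-X_{f'})^2=\rho(f,f')^2$. For infinite $T$ we take the supremum over finite subsets. Inequality (1) also holds for $\Gamma$. Up to scaling, $e^\Gamma$ is the Wills functional of convex geometry.

PROPOSITION 3. *Let $\rho,\rho'$ be Hilbertian.*

*(a) If $\rho\le\rho'$, then $\Gamma(T,\rho)\le\Gamma(T,\rho')$.*

*(b) $\Gamma(T,\sqrt\lambda\,\rho)/\lambda$ is nonincreasing in $\lambda>0$.*

*(c) A compact convex set $T\subset\mathbb R^N$ with intrinsic volumes $V_j(T)$ has $e^{\Gamma(T)}=\sum_j(2\pi)^{-j/2}V_j(T)$.*

*(d) A Minkowski sum of finitely many segments of lengths $\ell_i$ has $\Gamma\le\sum_i\ln(1+\ell_i/\sqrt{2\pi})$. Equality holds if the segments are orthogonal.*

*Proof.* Parts (a) and (c) are Theorems 4.1 and 2.1 of [16]. A rotation shows that $m$ independent Gaussian observations have regret $\Gamma(T,\sqrt m\,\rho)$. Proposition 2 therefore gives (b) for rational ratios, and (a) extends it to all ratios. For a sum of segments, $V_j$ is the total volume of the parallelepipeds spanned by $j$ of them [20]. So (d) follows from (c) and Hadamard's inequality. □

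## 3. Main results

For experts with positive conditionals, put
$$d_t(f,f')=\sup_{y^t}\big|\ln f_t(y_t\mid y^{t-1})-\ln f'_t(y_t\mid y^{t-1})\big|.$$
Let $d=(\sum_td_t^2)^{1/2}$, which is the metric of [7], and let $d_\infty=\max_td_t$. Write $N(\varepsilon)$ and $N_\infty(\varepsilon)$ for the covering numbers of $\mathcal F$ in these metrics, with centers in $\mathcal F$.

Define a function of the past $y^{t-1}$ by
$$h_t(f,f')^2=4\int\Big(\sqrt{f_t(y\mid y^{t-1})}-\sqrt{f'_t(y\mid y^{t-1})}\Big)^2d\mu(y).$$
Since $4(\sqrt a-\sqrt b)^2\le\frac{a+b}2\ln^2\frac ab$, we have $h_t\le d_t$. Each expert $g$ induces a Hilbertian pseudometric
$$\rho_g(f,f')^2=\sum_{t=1}^n\mathbf E_g\,h_t(f,f')^2\le d(f,f')^2.$$
We use $\rho_g$ only near $g$. Set
$$\mathcal F(g,\delta)=\{f\in\mathcal F:d_\infty(f,g)\le\delta\},\qquad G_n(\delta)=\sup_{g\in\mathcal F}\Gamma\big(\mathcal F(g,\delta),\rho_g\big).$$

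A nonincreasing sequence $v_0,v_1,\dots$ is a *memory profile* of $\mathcal F$ if
$$|\ln f_t(y\mid x)-\ln f_t(y\mid x')|\le v_j$$
for all $f\in\mathcal F$, all $t$ and $y$, and all pasts $x,x'\in\mathcal Y^{t-1}$ that share their last $j$ symbols.

THEOREM 4. *For each $n$, let $\mathcal F_n$ be a class of experts with positive conditionals. Assume that these classes have a common memory profile with $\sum_jv_j<\infty$. Assume also that, for some $A$ and $0<p<2$,*
$$\ln N_\infty(\alpha)\le A\alpha^{-p}\qquad\text{for all }\alpha>0\text{ and all }n.$$
*Put $\alpha_n=n^{-1/(2+p)}$. There are radii $\delta_n$ and integers $m_n\to\infty$ such that*
$$\delta_n/\alpha_n\to\infty,\qquad m_n\delta_n\to0,\qquad v_{m_n}/\alpha_n\to0,\tag{2}$$
*and for every such choice*
$$R_n(\mathcal F_n)=G_n(\delta_n)+o\big(n^{p/(2+p)}\big).$$

**Remark.** Under this entropy condition, [7, Theorem 3] gives $R_n=O(n^{p/(2+p)})$. Whenever that order is attained, Theorem 4 gives $R_n/G_n(\delta_n)\to1$. The memory condition holds for all static experts, and for Markov experts of a fixed order with densities between two positive constants. Although $R_n$ is a worst case over all sequences, the formula averages over the pasts that the experts themselves generate.

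For the second theorem, let $\mu$ be a probability measure and let $\mathcal F$ be a class of transition densities $f(y\mid x)$ with $x\in\mathcal Y^k$. Such an expert uses the density $1$ in the first $k$ rounds. Afterwards it uses $f(\cdot\mid x_t)$, where $x_t=(y_{t-k},\dots,y_{t-1})$. The function $(x,y)\mapsto f(y\mid x)$ is also a density on $\mathcal Y^{k+1}$. Let $\mathcal F^\circ$ be the class of i.i.d. experts with these densities.

THEOREM 5. *Assume that $f(y\mid x)\le B$ for all $f\in\mathcal F$, $x$ and $y$. Then, for $n>k$,*
$$R_n(\mathcal F)\le(k+1)\big(R_m(\mathcal F^\circ)+\ln2\big),\qquad m=\Big\lceil B^{2k}\Big\lfloor\frac n{k+1}\Big\rfloor\Big\rceil.$$
*In particular, $R_n(\mathcal F)\le\max(k+1,2B^{2k})\,R_n(\mathcal F^\circ)+(k+1)\ln2$.*

**Remark.** The kernels may vanish or be discontinuous, and the chains may be reducible. The inequality is one-sided, and we claim no converse.

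We begin with Theorem 4. Call $\mathcal F$ *$(b,\eta,\gamma)$-forgetful*, for an integer $b\ge1$, if for all $f,f',g\in\mathcal F$ and all $t$,
$$\Big|\mathbf E_g\big[h_t(f,f')^2\mid Y^{t-b}\big]-\mathbf E_gh_t(f,f')^2\Big|\le\eta\,\mathbf E_gh_t(f,f')^2+\gamma.\tag{3}$$
Static classes are $(1,0,0)$-forgetful. Below, $K$ denotes a universal constant that may change from line to line. The notation $x=e^{\pm s}y$ means $e^{-s}y\le x\le e^sy$.

The main step compares a finite class with its Gaussian counterpart. It uses Lindeberg's replacement method with a smooth maximum, a device familiar from Chatterjee [8]. The second-order term is a sum of nonnegative contributions, one for each pair of experts. We can therefore evaluate its coefficients $b$ rounds earlier at a small *multiplicative* cost, which is how the dependence is removed.

LEMMA 6. *Let $\mathcal F$ be $(b,\eta,\gamma)$-forgetful with $\eta\le1/2$. Let $g\in\mathcal F$, and let $T\subset\mathcal F(g,\delta)$ be finite. If $\beta\ge2$ and $\kappa=b\beta\delta\le1/100$, then*
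$$|R_n(T)-\Gamma(T,\rho_g)|\le K(\eta+\kappa)\,\Gamma(T,\rho_g)+n\beta\gamma+\frac{\ln|T|}\beta.$$

*Proof.* Products of vectors in $\mathbb R^T$ are coordinatewise, and $\|\cdot\|$ is the $\ell_\beta$ norm. Unmarked sums run over ordered pairs $(f,f')$. For a positive vector $z$, put
$$\pi_f=\frac{z_f^\beta}{\|z\|^\beta},\qquad a_{ff'}(z)=\frac{\beta-1}4\|z\|\,\pi_f\pi_{f'}.$$
Then $\sum a_{ff'}(z)\le\beta\|z\|/4$, and
$$a_{ff'}(zu)=e^{\pm4\beta s}a_{ff'}(z)\quad\text{if all coordinates of }u\text{ lie in }[e^{-s},e^s].\tag{4}$$
Differentiation gives
$$\frac{d^2}{ds^2}\|z(1+sx)\|\,\Big|_{s=0}=(\beta-1)\|z\|\operatorname{Var}_\pi(x)=2\sum a_{ff'}(z)(x_f-x_{f'})^2.\tag{5}$$

*A bounded step.* Let $u=1+x$ have coordinates in $[e^{-\delta},e^\delta]$. The second derivative at $s\in[0,1]$ is given by (5) with $z(1+sx)$ in place of $z$ and $x/(1+sx)$ in place of $x$. The second substitution divides $x_f-x_{f'}$ by $(1+sx_f)(1+sx_{f'})$. Taylor's formula and (4) yield
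$$\|zu\|-\|z\|-\|z\|\sum_f\pi_f(u_f-1)=e^{\pm6\beta\delta}\sum a_{ff'}(z)(u_f-u_{f'})^2.\tag{6}$$

*A Gaussian step.* Let $X$ be centered Gaussian with $\mathbf EX_f^2\le2\delta^2$. Let $X(s)$ be a Brownian motion with $X(1)=X$, and put $\zeta_f(s)=\exp(X_f(s)-s\mathbf EX_f^2/2)$. By Itô's formula and (5),
$$\frac d{ds}\mathbf E\|z\zeta(s)\|=\sum\mathbf E\,a_{ff'}(z\zeta(s))\;\mathbf E(X_f-X_{f'})^2.$$
For $s\le1$ and $\zeta=\zeta(s)$, consider the ratio
$$\frac{a_{ff'}(z\zeta)}{a_{ff'}(z)}=\zeta_f^\beta\zeta_{f'}^\beta\Big(\sum_i\pi_i\zeta_i^\beta\Big)^{-(2-1/\beta)}.$$
By the arithmetic–geometric mean inequality, its logarithm is at most
$$\beta\ln\zeta_f+\beta\ln\zeta_{f'}-(2\beta-1)\sum_i\pi_i\ln\zeta_i.$$
This Gaussian variable has mean at most $\beta^2\delta^2$ and variance at most $32\beta^2\delta^2$. In the other direction, $\mathbf E\zeta_i^\beta\le e^{\beta^2\delta^2}$. Jensen's inequality then shows that the logarithm of the ratio has mean at least $-2\beta\delta^2-2\beta^2\delta^2$.

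The mean of the ratio is therefore $e^{\pm17\beta^2\delta^2}$. Since $\beta\delta\le1/100$,
$$\mathbf E\|z\zeta(1)\|-\|z\|=e^{\pm\beta\delta}\sum a_{ff'}(z)\,\mathbf E(X_f-X_{f'})^2.\tag{7}$$

*Replacement.* Let $Y^n$ have density $g$. Put
$$u_t=\big(f_t(Y_t\mid Y^{t-1})/g_t(Y_t\mid Y^{t-1})\big)_{f\in T},\qquad w_t=u_1\cdots u_t,$$
with $w_t=\mathbf 1$ for $t\le0$. Given $Y^{t-1}$, the vector $u_t$ has mean $\mathbf 1$, and
$$\mathbf E\big[(u_{t,f}-u_{t,f'})^2\mid Y^{t-1}\big]=\int\frac{(f_t-f'_t)^2}{g_t}\,d\mu=e^{\pm\delta}h_t(f,f')^2.$$

Fix $0<\lambda\le2$. Take centered Gaussian vectors $X^1,\dots,X^n$ indexed by $T\cup\{g\}$, independent of each other and of $Y^n$, such that
$$X^t_g=0,\qquad\mathbf E(X^t_f-X^t_{f'})^2=\lambda\,\mathbf E_gh_t(f,f')^2.$$
Their variances are at most $2\delta^2$. Let $\zeta_t$ be the vector $\zeta(1)$ built from $X^t$, and define
$$H_t=\mathbf E\|w_t\zeta_{t+1}\cdots\zeta_n\|,\qquad Z_t=w_{t-1}\zeta_{t+1}\cdots\zeta_n,\qquad Z'_t=w_{t-b}\zeta_{t+1}\cdots\zeta_n.$$
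Also put
$$D_t=\mathbf E\|Z_t\|,\qquad Q_t=\sum\mathbf Ea_{ff'}(Z'_t)\;\mathbf E_gh_t(f,f')^2.$$

We have $H_t=\mathbf E\|Z_tu_t\|$ and $H_{t-1}=\mathbf E\|Z_t\zeta_t\|$. Apply (6) and (7) with $z=Z_t$, and then use (4) to replace $Z_t$ by $Z'_t$. This gives
$$H_t-D_t=e^{\pm7\kappa}\,\mathbf E\sum a_{ff'}(Z'_t)\,h_t(f,f')^2,\qquad H_{t-1}-D_t=e^{\pm4\kappa}\lambda Q_t.$$
In particular, $D_t\le\min(H_{t-1},H_t)$.

The vector $Z'_t$ depends on the data only through $Y^{t-b}$, so (3) applies. Moreover, $\mathbf E\sum a_{ff'}(Z'_t)\le\beta e^\kappa D_t/4$. Hence
$$e^{-7\kappa}(1-\eta)Q_t-\beta\gamma D_t\le H_t-D_t\le e^{7\kappa}(1+\eta)Q_t+\beta\gamma D_t.$$
The choice $\lambda=(1+\eta)e^{11\kappa}\le2$ gives $H_t\le(1+\beta\gamma)H_{t-1}$ for every $t$. The choice $\lambda=(1-\eta)e^{-11\kappa}$ gives $H_{t-1}\le(1+\beta\gamma)H_t$ for every $t$.

Finally, $\max z\le\|z\|\le|T|^{1/\beta}\max z$. So both $\ln H_n-R_n(T)$ and $\ln H_0-\Gamma(T,\sqrt\lambda\rho_g)$ lie in $[0,\beta^{-1}\ln|T|]$. Both choices satisfy $|\lambda-1|\le K(\eta+\kappa)$, and Proposition 3(b) completes the proof. □

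Next we pass to a finite net without paying the logarithm of its size. The martingale used here comes from [7, Lemma 5]. Write
$$J(\varepsilon)=\int_0^\varepsilon\sqrt{\ln N(s)}\,ds,\qquad\Delta(\varepsilon)=J(\varepsilon)+\varepsilon^2+1.$$

LEMMA 7. *Assume $J(\varepsilon)<\infty$. Every nonempty $\mathcal F'\subset\mathcal F$ has a subset $T$ with $|T|\le N(\varepsilon)$ such that, for every $g$,*
$$R_n(\mathcal F')\le R_n(T)+K\Delta(\varepsilon),\qquad\Gamma(\mathcal F',\rho_g)\le\Gamma(T,\rho_g)+K\Delta(\varepsilon).$$

*Proof.* Split $\mathcal F'$ into at most $N(\varepsilon)$ cells of $d$-diameter at most $2\varepsilon$, and let $T$ contain one point of each. It suffices to prove the bounds for finite subclasses containing $T$. So assume that $\mathcal F'$ is finite.

Fix $f_0\in T$, and let $L$ be the maximum of $f/f_0$ over its cell. Under $f_0$, each term of $\ln(f/f_0)=\sum_t\ln(f_t/f_{0,t})$ has nonpositive conditional mean. Thus $\ln(f/f_0)\le M_f$, where $M_f$ is the sum of the conditionally centered terms. We have $M_{f_0}=0$, and Hoeffding's lemma gives
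$$\mathbf E_{f_0}e^{s(M_f-M_{f'})}\le e^{s^2d(f,f')^2/2}.$$
The tail form of Dudley's inequality [23, Theorem 8.1.6] yields
$$\mathbf P_{f_0}\{\ln L>KJ(\varepsilon)+K\varepsilon x\}\le2e^{-x^2},\qquad x\ge0.$$
Integrating this bound gives $\mathbf E_{f_0}L^2\le e^{K\Delta(\varepsilon)}$. Now take $x=\sqrt{2\ln|T|}$. Since $\varepsilon\sqrt{\ln|T|}\le J(\varepsilon)$, there is a level $\tau\le KJ(\varepsilon)$, the same for all cells, with $\mathbf P_{f_0}\{L>e^\tau\}\le2|T|^{-2}$. By the Cauchy–Schwarz inequality,
$$e^{R_n(\mathcal F')}\le e^{\tau+R_n(T)}+\sum_{f_0\in T}\mathbf E_{f_0}\big[L\,\mathbf 1\{L>e^\tau\}\big]\le e^{\tau+R_n(T)}+e^{K\Delta(\varepsilon)}.$$
This proves the first bound.

In the Gaussian location model, the log-likelihood ratio under $f_0$ is $X_f-X_{f_0}-\rho_g(f,f_0)^2/2$, and $\rho_g\le d$. The same argument proves the second bound. □

The two lemmas give a nonasymptotic comparison.

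PROPOSITION 8. *Let $\mathcal F$ be $(b,\eta,\gamma)$-forgetful with $\eta\le1/2$. If $\beta\ge2$, $b\beta\delta\le1/100$ and $J(\varepsilon)<\infty$, then $G_n(\delta)\le\ln N(\varepsilon)+K\Delta(\varepsilon)$, and*
$$|R_n(\mathcal F)-G_n(\delta)|\le K(\eta+b\beta\delta)\,G_n(\delta)+n\beta\gamma+\frac{\ln N(\varepsilon)}\beta+K\Delta(\varepsilon)+\ln N_\infty(\delta).$$

*Proof.* Apply Lemma 7 to each $\mathcal F(g,\delta)$. The first claim follows from $\Gamma(T,\rho_g)\le\ln|T|$. For the second, apply Lemma 6 to $T$. By (1), $R_n(\mathcal F)$ is within $\ln N_\infty(\delta)$ of $\sup_gR_n(\mathcal F(g,\delta))$. □

The last ingredient is proved in the Appendix.

LEMMA 9. *Let $\mathcal F$ have a summable memory profile $v$, and let $0<\eta\le1/2$. There is $m_0$, depending only on $v$ and $\eta$, such that $\mathcal F$ is $(2m+1,\,\eta,\,216v_m^2/\eta)$-forgetful for all $m\ge m_0$.*

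*Proof. (Theorem 4)* Since $v$ is summable and nonincreasing, $jv_j\to0$. For fixed $c>0$, the integers $m_n=\lceil c/\alpha_n\rceil$ therefore satisfy $m_n\to\infty$ and $v_{m_n}/\alpha_n\to0$. Both limits persist if $c=c_n$ tends to zero slowly enough. Then $\delta_n=\alpha_n/\sqrt{c_n}$ satisfies (2).

Now take any sequences satisfying (2). Put $r_n=n^{p/(2+p)}=n\alpha_n^2=\alpha_n^{-p}$ and $\varepsilon=\xi\sqrt{r_n}$. Since $d\le\sqrt n\,d_\infty$,
$$\ln N(\varepsilon)\le A\xi^{-p}r_n,\qquad J(\varepsilon)\le\frac{\sqrt A}{1-p/2}\,\xi^{1-p/2}r_n.$$
Fix $\xi,\eta,\beta$, and apply Proposition 8 with $b=2m_n+1$ and with $\gamma$ from Lemma 9. By (2),
$$b\beta\delta_n\to0,\qquad n\beta\gamma=o(r_n),\qquad\ln N_\infty(\delta_n)=o(r_n).$$
The choice $\xi=1$ shows that $G_n(\delta_n)=O(r_n)$. Hence, for a constant $C$ depending only on $A$ and $p$,
$$\limsup_n\frac{|R_n(\mathcal F_n)-G_n(\delta_n)|}{r_n}\le C\Big(\eta+\frac{\xi^{-p}}\beta+\xi^{1-p/2}+\xi^2\Big).$$
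Let $\beta\to\infty$, and then let $\xi,\eta\to0$. □

The proof of Theorem 5 interleaves $k+1$ forecasters. Each has bounded densities, so each sees contexts with bounded densities, generated by the others. The comparison between such contexts and independent ones adapts the coupling idea of smoothed online learning [13, 3]. The weighted recursion is related to the contextual Shtarkov sums of [15].

*Proof. (Theorem 5)* We may assume that $\mathcal F$ is finite. Put $\Lambda=B^{2k}$ and $\ell=\lfloor n/(k+1)\rfloor$. For $w\in[0,\infty)^{\mathcal F}$, write $w^{x,y}=(w_ff(y\mid x))_f$.

Call a nonnegative function $U(w)$ a *gauge* if it is nondecreasing, convex and positively homogeneous. Put $\widehat U(w,x)=\int U(w^{x,y})\,d\mu(y)$. Monotonicity and Jensen's inequality give
$$U(w^{x,y})\le B\,U(w),\qquad U(w)\le\widehat U(w,x)\le B\,U(w).\tag{8}$$
Starting from $S_0(w)=\Psi_0(w)=\max_fw_f$, define gauges
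$$S_{i+1}(w)=\int\widehat S_i(w,x)\,d\mu^k(x),\qquad\Psi_{i+1}(w)=\sup_q\int\widehat\Psi_i(w,x)\,q(x)\,d\mu^k(x),$$
where $q$ ranges over densities on $\mathcal Y^k$ bounded by $\Lambda$. Both sequences are nondecreasing, and $S_m(\mathbf 1)=e^{R_m(\mathcal F^\circ)}$.

*Comparing $\Psi$ with $S$.* Let $P_{r,i}=\mathbf P\{\mathrm{Bin}(r,1/\Lambda)\ge i\}$. We claim that $S_r\ge P_{r,i}\Psi_i$ for all $r$ and $i$. This is clear if $r=0$ or $i=0$. For the induction step, split the integral defining $S_{r+1}$ according to $1=q/\Lambda+(1-q/\Lambda)$. By (8),
$$S_{r+1}(w)\ge\frac{P_{r,i-1}}\Lambda\int\widehat\Psi_{i-1}(w,x)\,q(x)\,d\mu^k(x)+\Big(1-\frac1\Lambda\Big)P_{r,i}\Psi_i(w).$$
The supremum of the right side over $q$ is $P_{r+1,i}\Psi_i(w)$, which proves the claim. A binomial variable is at least the integer part of its mean with probability at least $1/2$. Therefore
$$\Psi_\ell(\mathbf 1)\le2S_m(\mathbf 1).\tag{9}$$

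*Interleaving.* Divide the rounds $k+1,\dots,n$ into residue classes $I_0,\dots,I_k$ modulo $k+1$. Each has at most $\ell$ elements. For $t\in I_j$, let $i$ be the number of later rounds in $I_j$, and put
$$w_f=\prod_{s\in I_j,\ s<t}f(y_s\mid x_s).$$
The vector $w$ depends only on $y^{t-k-1}$. Define
$$\hat p_t(y)=\frac{\Psi_i(w^{x_t,y})}{\widehat\Psi_i(w,x_t)},\qquad c_t=\frac{\widehat\Psi_i(w,x_t)}{\Psi_{i+1}(w)}.$$
If $w=0$ or $t\le k$, put $\hat p_t=1$ and $c_t=1$. By (8), every $\hat p_t$ is a density bounded by $B$.

The products $\hat p_t(y_t)c_t$ telescope along $I_j$. With $C_j=\prod_{t\in I_j}c_t$, this gives
$$\max_f\prod_{t\in I_j}f(y_t\mid x_t)\le\Psi_\ell(\mathbf 1)\,C_j\prod_{t\in I_j}\hat p_t(y_t).$$
Multiplying over $j$ and integrating, we obtain
$$e^{R_n(\mathcal F)}\le\Psi_\ell(\mathbf 1)^{k+1}\,\mathbf E_{\hat p}[C_0\cdots C_k].\tag{10}$$

*The correction factors.* Under $\hat p$, and given $Y^{t-k-1}$, the context $x_t$ has a density $q\le B^k$. Suppose that $w\ne0$, and put $H(x)=\widehat\Psi_i(w,x)$. By (8), the density proportional to $qH^k$ is at most $B^{2k}=\Lambda$. Hence
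$$\Psi_{i+1}(w)\ge\frac{\int qH^{k+1}d\mu^k}{\int qH^k\,d\mu^k}\ge\Big(\int qH^{k+1}d\mu^k\Big)^{1/(k+1)}.$$
This says that $\mathbf E_{\hat p}[c_t^{k+1}\mid Y^{t-k-1}]\le1$. The earlier factors of $C_j$ are functions of $Y^{t-k-1}$, so $\mathbf E_{\hat p}C_j^{k+1}\le1$. By Hölder's inequality, the expectation in (10) is at most one. Now (9) proves the first claim, and Proposition 2 gives the second. □

## 4. Applications

### 4.1. Exact constants

**Example: Context-tree predictors.** Let $\mathcal Y=\{-1,1\}$, and put $y_t=0$ for $t\le0$. For a word $s\in\mathcal Y^j$ with $j\ge0$, define
$$\psi_s(y^{t-1})=y_{t-j-1}\,\mathbf 1\{(y_{t-1},\dots,y_{t-j})=s\}.$$
Fix $c>0$ and $0<\tau<1$. Let $\mathcal F$ consist of the experts
$$f_t(y\mid y^{t-1})=\frac{e^{y\theta(y^{t-1})}}{2\cosh\theta(y^{t-1})},\qquad\theta=\sum_s\theta_s\psi_s,\qquad|\theta_s|\le c\tau^{|s|}.$$
These experts have unbounded memory, with one parameter for every context.

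COROLLARY 10. *If $\tau<1/\sqrt2$, then*
$$R_n(\mathcal F)\sim\sum_{j\ge0}2^j\ln\Big(1+c\,\tau^j\sqrt{2^{1-j}n/\pi}\Big).$$
*This sum has order $n^{p/(2+p)}$, where $p=\ln2/\ln(1/\tau)$.*

*Proof.* Call the sum $L_n$. Its terms decay geometrically on both sides of the level at which $n(\tau^2/2)^j\approx1$. At that level $2^j\asymp n^{p/(2+p)}$, which gives the order of $L_n$.

Since $\ln f_t$ is 2-Lipschitz in $\theta$, the class has memory profile $v_j=4c\tau^j/(1-\tau)$. To bound its entropy, let $j_*$ be the least nonnegative integer with $\tau^{j_*}\le\alpha$. Discard the levels $j\ge j_*$, and round the coefficients at level $j<j_*$ with step $\alpha/(j_*-j)^2$. The uniform error is $O(\alpha)$. The logarithm of the number of outcomes is
$$O\Big(\sum_{j<j_*}2^j(j_*-j)\Big)=O(\alpha^{-p}).$$
So Theorem 4 applies, with $\delta_n=(\ln n)^{-2}$ and $m_n=\lceil(\ln n)^{3/2}\rceil$. It remains to show that $G_n(\delta_n)\sim L_n$.

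As a function of the real number $\theta$, the vector $2\sqrt{f_t}$ moves with speed $1/\cosh\theta$. Thus $h_t\le|\theta-\theta'|$, and the ratio of the two sides tends to one as $\theta,\theta'\to0$.

It follows that $\rho_g$ is dominated by the seminorm $\|\theta\|_g^2=\sum_t\mathbf E_g\theta(Y^{t-1})^2$. In this seminorm the class is a sum of segments of lengths $2c\tau^{|s|}\|\psi_s\|_g$, and $\sum_{|s|=j}\|\psi_s\|_g^2\le n$. Proposition 3(a),(d) and the concavity of $x\mapsto\ln(1+\sqrt x)$ give $G_n(\delta_n)\le L_n$.

For the lower bound, let $g$ be the fair coin. The $\psi_s$ are then orthogonal, with $\|\psi_s\|_g^2=(n-j-1)_+2^{-j}$ for $|s|=j$. Keep only the levels $j_0\le j\le\sqrt n$, where $j_0=O(\ln\ln n)$ is chosen so that the resulting subclass lies in $\mathcal F(g,\delta_n)$. The omitted levels contribute $o(L_n)$ to $L_n$. Proposition 3(a),(b),(d) now gives $G_n(\delta_n)\ge(1-o(1))L_n$. □

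**Remark.** Theorem 4 fails at $p=2$. Take $\tau=1/\sqrt2$ and any $\delta\ge1/n$. In the lower bound just given, keep the levels $4\log_2n\le j\le n/2$. Each contributes at least a constant times $\sqrt n$. So $G_n(\delta)$ is at least of order $n^{3/2}$, whereas $R_n\le n\ln2$.

**Example: Monotone predictors.** Let $\mathcal Y=\{0,1\}$ and fix $0<a<1/2$. Let $\mathcal F$ contain the static experts with $a\le f_1(1)\le\dots\le f_n(1)\le1-a$. For fixed $a$, the bound in [7] is $O(n^{1/3}\ln^{2/3}n)$.

COROLLARY 11. *For this class,*
$$R_n(\mathcal F)\sim\tfrac32\big(\pi-4\arcsin\sqrt a\big)^{2/3}\,n^{1/3}.$$

*Proof.* Rounding the values gives $\ln N_\infty(\delta)=O(\delta^{-1}\ln n)$. Monotone functions into $[0,1]$ have $L_2$ entropy $O(1/\alpha)$ under every probability measure [22, Theorem 2.7.5], so $\ln N(\varepsilon)=O(\sqrt n/\varepsilon)$. Apply Proposition 8 with $b=1$, $\eta=\gamma=0$, $\delta=1/\ln n$ and $\varepsilon=\xi n^{1/6}$. Taking limits as in the proof of Theorem 4 gives $R_n=G_n(\delta)+o(n^{1/3})$.

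The coordinates $x_t=2\arcsin\sqrt{f_t(1)}$ map $\mathcal F$ onto a translate of $L\Sigma_n$, where
$$L=\pi-4\arcsin\sqrt a,\qquad\Sigma_n=\{0\le x_1\le\dots\le x_n\le1\}.$$
In these coordinates $h_t=4\sin(|x_t-x'_t|/4)$. On each $\mathcal F(g,\delta)$, the metric $\rho_g$ is therefore within a factor $1+o(1)$ of the Euclidean metric. By Proposition 3(a),(b) and (1),
$$R_n=\Gamma(L\Sigma_n)+o(n^{1/3}).$$

Gao and Vitale [11] proved that $j!\,V_j(\Sigma_n)=\sum(l_1\cdots l_j)^{-1/2}$, where the sum runs over positive integers with $l_1+\dots+l_j\le n$. Compare this sum with integrals and substitute $l_i=z_i^2$. The sum is at most the volume of the ball of radius $\sqrt n$ in $\mathbb R^j$. It is at least the volume of the part of that ball where all $|z_i|\ge1$. Shifting each orthant shows that this part has at least the volume of a ball of radius $\sqrt n-\sqrt j$.

The two bounds differ by a bounded factor when $j=O(n^{1/3})$. The upper bound makes the $j$-th term in Proposition 3(c) at most
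$$\frac{(L\sqrt{n/2})^j}{j!\,(j/2)!}.$$
By Stirling's formula, the largest logarithm of these terms is $\frac32(L^2n)^{1/3}+O(\ln n)$, and this value is reached at $j=\lceil(L^2n)^{1/3}\rceil$. There are only $n+1$ terms, so the result follows. □

### 4.2. Classes without finite covers

**Example: Threshold predictors.** Fix distinct densities $q_0,q_1\le B$ with respect to a probability measure $\mu$. Let $\mathcal C$ be a countable family of subsets of $\mathcal Y^k$ with VC dimension $V$. The expert indexed by $C\in\mathcal C$ uses $q_1$ if $x_t\in C$, and $q_0$ otherwise.

By Sauer's lemma, at most $(m+1)^V$ experts are distinct on any $m$ contexts. Hence $R_m(\mathcal F^\circ)\le V\ln(m+1)$, and Theorem 5 gives
$$R_n(\mathcal F)\le(k+1)\big(V\ln(B^{2k}n+2)+\ln2\big).$$
This is a guarantee on every individual sequence.

For comparison, take $k=1$, $\mathcal Y=[0,1]$, and let $\mathcal C$ consist of the intervals $[0,r]$ with rational $r$. The class has no finite $d$-cover at small radii. If an adversary supplied the contexts as side information, bisection would force regret $n\ln\int\max(q_0,q_1)\,d\mu$. When the contexts are past outcomes, whose prediction is also scored, the regret is $O(\ln n)$.

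## 5. Lipschitz–Markov predictors exceed the entropy rate

Let $\mathcal Y=[0,1]$ with Lebesgue measure, and put $D=k+1\ge2$. Let $\mathcal F$ be the class of order-$k$ kernels such that $\ln f(y\mid x)$ is 1-Lipschitz on $[0,1]^D$ in the maximum norm. This class is contained in the Lipschitz–Markov example of [7, Section 4.2] with $a=1$, for which the bound $O(n^{(k+1)/(k+3)})$ is stated. The entropy integral behind that bound diverges when $a+k\ge2$, and the bound itself does not hold.

THEOREM 12. *Up to constants depending only on $k$,*
$$R_n(\mathcal F)\asymp\omega(n):=\begin{cases}\sqrt{n\ln n},&k=1,\\ n^{k/(k+1)},&k\ge2.\end{cases}$$

*Proof.* We use the classical matching estimates [2, 5, 9]. For i.i.d. points $Z_1,\dots,Z_m$ in $[0,1]^D$ with $m\ge2$, the quantity
$$\mathbf E\sup_{u\text{ 1-Lipschitz}}\ \sum_{i\le m}\big(u(Z_i)-\mathbf Eu(Z_i)\big)\tag{11}$$
is $O(\omega(m))$, uniformly over their law. For the uniform law it has order $\omega(m)$.

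*Upper bound.* All kernels are at most $e$. By Theorem 5, it suffices to show that $R_m(\mathcal F^\circ)=O(\omega(m))$. Cover the functions $\ln f$ by $\exp O(\alpha^{-D})$ sup-norm balls of radius $\alpha$, with centers in the class. The ball with center $g$ has regret $\ln\mathbf E_ge^S$, where
$$S=\sup_f\sum_{i\le m}\ln(f/g)(Z_i).$$
Each $\ln(f/g)$ is 2-Lipschitz and has nonpositive mean, so $\mathbf E_gS=O(\omega(m))$ by (11). Changing one point changes $S$ by at most $2\alpha$. The bounded differences inequality gives $\ln\mathbf E_ge^S\le\mathbf E_gS+m\alpha^2/2$. Now use (1) with $\alpha=m^{-1/(D+2)}$, noting that $m^{D/(D+2)}=o(\omega(m))$.

*Lower bound.* Let $Y_1,\dots,Y_n$ be independent and uniform, and put $Z_t=(Y_{t-k},\dots,Y_t)$. By Jensen's inequality,
$$R_n(\mathcal F)\ge\mathbf E\sup_f\sum_{t>k}\ln f(Z_t).$$
Consider the box $W=[0,\frac12]^k\times[\frac12,1]$. Almost surely, two windows $Z_t$ that lie in $W$ share no symbol. So, given which half of $[0,1]$ contains each $Y_t$, the windows in $W$ are independent and uniform on $W$.

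Tile $W$ with cubes of side $\alpha=1/(4\lceil n^{1/(D+2)}\rceil)$. Group them in pairs $(Q,Q')$ adjacent in the last coordinate. Reflect the points of $Q'$ into $Q$, giving them the sign $-1$ and the original points of $Q$ the sign $+1$. Conditionally on the reflected positions, the signs are independent and fair.

Let $Q_0$ be the cube of side $\alpha/3$ concentric with $Q$. Choose a 1-Lipschitz function on $Q_0$, vanishing at its center, that maximizes the signed sum over the points in $Q_0$. Extend it by a fixed rule to a 1-Lipschitz function on $Q$ that vanishes on the boundary. Then extend it to $Q'$ by odd reflection.

The points of $Q\setminus Q_0$ contribute zero in expectation, since their signs were not used. The number of points in $Q_0$ dominates a $\mathrm{Bin}(\lfloor n/D\rfloor,(\alpha/3)^D)$ variable, whose mean tends to infinity. By symmetrization and the lower bound for (11), the expected contribution of the pair is at least of order $\alpha\,\omega(n\alpha^D)$.

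Let $u$ be the sum of these functions over all pairs. For large $n$, and positive constants $c,c'$ depending on $k$,
$$\mathbf E\sum_tu(Z_t)\ge c\,\alpha^{1-D}\omega(n\alpha^D)\ge c'\,\omega(n).$$
The function $u$ is 1-Lipschitz, with $|u|\le\alpha/2$ and $\int u(x,y)\,dy=0$. Thus $f=1+u/2$ belongs to $\mathcal F$, and $\ln f\ge u/2-\alpha^2$. Since $n\alpha^2=o(\omega(n))$, the lower bound follows. □

## Appendix

The proof of Lemma 9 uses a standard coupling for chains with summable variations; compare [6].

*Proof. (Lemma 9)* Fix $g\in\mathcal F$ and put $\bar v_j=\sum_{i\ge j}v_i$. If two pasts of equal length share their last $j$ symbols, the conditional densities of the entire future differ by a factor of at most $e^{\bar v_j}$. This includes the case $j=0$.

Let $\varphi\ge0$ be a function of the symbols after time $s+m$, and write $\Phi(z)=\mathbf E_g[\varphi\mid\text{past }z]$. Put $j=\lfloor\sqrt m\rfloor$. Start two copies of $g$ from pasts $x,x'\in\mathcal Y^s$, and extend them in blocks of length $j$, coupling each pair of blocks maximally. Each pair agrees with conditional probability at least $e^{-\bar v_0}$. Stop after the first agreement, or after $j$ blocks, and call the resulting pasts $Z$ and $Z'$. By optional stopping, $\mathbf E\Phi(Z)=\Phi(x)$ and $\mathbf E\Phi(Z')=\Phi(x')$.

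After an agreement, $\Phi(Z)\le e^{\bar v_j}\Phi(Z')$. Otherwise,
$$\Phi(Z)\le e^{\bar v_0}\inf_{z\in\mathcal Y^{s+j^2}}\Phi(z)\le e^{\bar v_0}\Phi(x').$$
Therefore
$$\Phi(x)\le\chi_m\Phi(x'),\qquad\text{where }\chi_m=e^{\bar v_j}+e^{\bar v_0}(1-e^{-\bar v_0})^j\to1.\tag{12}$$

Now let $h=h_t(f,f')$ and $s=t-2m-1$. If $s\le0$, then (3) is trivial. Otherwise, obtain $\tilde h$ from $h$ by replacing all symbols before time $t-m$ with a fixed letter. The triangle inequality, together with the elementary inequality that gave $h_t\le d_t$, shows that $|h-\tilde h|\le2v_m$.

Write $\|\cdot\|$ for the $L_2$ norm under $g$, and $\|\cdot\|_x$ for that norm given $Y^s=x$. Applying (12) to $\varphi=\tilde h^2$ and averaging gives $\chi_m^{-1}\|\tilde h\|^2\le\|\tilde h\|_x^2\le\chi_m\|\tilde h\|^2$. When $\chi_m\le4$, it follows that
$$r:=\big|\|h\|_x-\|h\|\big|\le(\sqrt{\chi_m}-1)\|h\|+6v_m.$$
Choose $m_0$ so that $(\sqrt{\chi_m}-1)^2\le\eta^2/12$ for all $m\ge m_0$. Then
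$$\big|\|h\|_x^2-\|h\|^2\big|\le2r\|h\|+r^2\le\frac\eta2\|h\|^2+\frac3\eta r^2\le\eta\|h\|^2+\frac{216\,v_m^2}\eta,$$
which is (3). □
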